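# Optimal Ray Covers for Sparse-Group Lasso via Bisection of the Mixing Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse-Group Lasso (SGL) has two regularization parameters and is usually tuned along *rays*: their ratio $\alpha$ is held fixed, a path is computed with the help of screening, and this is repeated for a few values of $\alpha$. We determine how many rays are needed for every SGL fit to lie within $\epsilon\|\mathbf y\|$ of a fit on one of them. For groups of at most $n$ features, the worst-case answer is $\Theta(\epsilon^{-3/2}\log n)$. The upper bound holds for every design, over the whole parameter quadrant. It is attained by a bisection procedure that also yields safe screening rules between the rays. If the rays must be chosen before seeing the data, the answer is $\Theta(\epsilon^{-2}\log n)$. We also treat $k$ convex regularizers with bounded ratios, for which the worst-case number of rays is $\Theta(\epsilon^{-(k-1/2)})$.

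## 1 Introduction

Sparse-Group Lasso (SGL) [2] adds a group Lasso penalty with weight $\lambda_1$ to a Lasso penalty with weight $\lambda_2$. Good weights are rarely known in advance, so the problem must be solved many times. Wang and Ye [1] write $(\lambda_1,\lambda_2)=(\alpha\lambda,\lambda)$ and develop a screening method, TLFre, that makes a whole path in $\lambda$ cheap once $\alpha$ is fixed. The unit of work is then a ray in the parameter plane [1, Remark 3]. Their experiments use seven rays, chosen for illustration.

The number of *points* needed to explore a parameter domain has been studied in depth. On one path, $O(\delta^{-1/2})$ solutions give objective accuracy $\delta$, and this is optimal [3, 4, 5]. Blechschmidt et al. [6] obtain the product order $\delta^{-k/2}$ for $k$ parameters under regularity assumptions; see also [7]. Objective accuracy $\epsilon^2/2$ gives accuracy $\epsilon$ in the fit, so these counts correspond to $\epsilon^{-1}$ points on a path and $\epsilon^{-2}$ points in the plane. For a different two-penalty model, Grasmair et al. [8] observe that discretizing the second parameter can miss supports.

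However, these results do not tell us how many *rays* are needed. One ray through each point gives $\epsilon^{-2}$ rays, while the picture of a product grid suggests $\epsilon^{-1}$. We show that the correct order is $\epsilon^{-3/2}$, and that the correct dependence on the largest group size $n$ is $\log n$. We are not aware of earlier work that poses this question.

The difficulty is that the two directions in the plane behave differently. Along a ray the dual feasible set is only rescaled, and the fit moves at bounded speed. Across rays this set changes shape, and the fit can move by order $\epsilon$ in a sector of width $\epsilon^2$. Different values of $\lambda$ may therefore call for different values of $\alpha$. We bound how much they can disagree, and we construct instances that attain the bound.

Three of our tools come from elsewhere. Our safe ball applies the duality gap construction of [9], in the sharpened form of [10], to an interpolated primal-dual pair. At a single scale, our bisection is a form of the sandwich algorithm for convex functions [11]. For more than two regularizers we use the Mahler volume, as Arya et al. [12] do for polytope approximation.

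Section 2 formulates the question and states the main theorem. Sections 3 and 4 prove the upper and lower bounds, and Section 5 extends both to $k$ regularizers.

**Notation**: We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm of a matrix, and $\mathcal S_t$ for componentwise soft-thresholding at level $t$. The volume of a set $\mathcal C$ is $\operatorname{vol}\mathcal C$, and its polar is $\mathcal C^\circ=\{\mathbf q:\langle\mathbf q,\mathbf v\rangle\le1\ \forall\mathbf v\in\mathcal C\}$. Logarithms are natural. By scaling, we assume $\|\mathbf y\|=1$ throughout.

## 2 Basics and Motivation

Let the columns of $\mathbf X$ be partitioned into groups $\mathbf X_g$ of sizes $n_g\le n$, where $n\ge2$ is an integer. The SGL problem is

$$\min_\beta\ \tfrac12\|\mathbf y-\mathbf X\beta\|^2+\lambda_1\Omega_1(\beta)+\lambda_2\Omega_2(\beta),\qquad \Omega_1(\beta)=\sum_g\sqrt{n_g}\|\beta_g\|,\quad\Omega_2(\beta)=\|\beta\|_1 .$$

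We allow all nonzero pairs $(\lambda_1,\lambda_2)\ge0$ and describe them by a scale and a ray:

$$\mu=\lambda_1+\lambda_2,\qquad s=\frac{\sqrt n\,\lambda_1+\lambda_2}{\lambda_1+\lambda_2}=\frac{1+\alpha\sqrt n}{1+\alpha}\in[1,\sqrt n].$$

The ray $s=1$ is the Lasso, and $s=\sqrt n$ is the group Lasso. Let $\Psi=(\Omega_1-\Omega_2)/(\sqrt n-1)$. The penalty equals $\mu R_s$, where $R_s=\Omega_2+(s-1)\Psi$ is a norm. Since $\Omega_2\le\Omega_1\le\sqrt n\,\Omega_2$, we have

$$0\le s\Psi\le R_s .\tag{1}$$

Denote the objective by $Q_{\mu,s}$ and its minimum by $V(\mu,s)$. We fix one minimizer $\beta(\mu,s)$ for each pair. The residual $\mathbf r(\mu,s)=\mathbf y-\mathbf X\beta(\mu,s)$ does not depend on this choice. It equals $\lambda\theta^*$, where $\theta^*$ is the dual optimal solution in [1]. It therefore determines both the fit and the quantities tested by TLFre.

**Definition 1.** A set $\mathcal A\subseteq[1,\sqrt n]$ is an *$\epsilon$-cover* of an instance if, for every $(\mu,s)$, there are $\mu'>0$ and $s'\in\mathcal A$ with $\|\mathbf r(\mu,s)-\mathbf r(\mu',s')\|\le\epsilon$.

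**Theorem 2.** *Let $0<\epsilon\le1/24$. For SGL with groups of size at most $n$, the following hold:*

1. *Every instance has an $\epsilon$-cover with at most $2+4(1+\log n)\,\epsilon^{-3/2}$ rays.*
2. *There is an instance for which every $\epsilon$-cover has at least $\frac1{540}\epsilon^{-3/2}\log n$ rays.*
3. *The smallest set that is an $\epsilon$-cover of all instances has between $\frac1{200}\epsilon^{-2}\log n$ and $\lceil\frac18\epsilon^{-2}\log n\rceil$ rays.*

We need some standard facts. Their proof applies to any closed convex penalty $R_s\ge0$ with $R_s(0)=0$ for which minimizers exist, and we later use them in this generality.

**Lemma 3.** *Let $\mathbf r=\mathbf r(\mu,s)$.*

1. *$Q_{\mu,s}(\beta)-V(\mu,s)\ge\frac12\|\mathbf y-\mathbf X\beta-\mathbf r\|^2$ for all $\beta$.*
2. *$V$ is nondecreasing in $\mu$, $0\le V\le\frac12$, and $\|\mathbf r\|\le1$.*
3. *$\|\mathbf r(\kappa\mu,s)-\mathbf r\|\le1-\kappa$ for $0<\kappa\le1$.*

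*Proof.* Optimality means that $\mathbf X^T\mathbf r\in\mu\,\partial R_s(\beta(\mu,s))$. Adding the subgradient inequality to the expansion of the quadratic loss gives part 1. Part 2 follows from $R_s\ge0$ and $Q_{\mu,s}(0)=\frac12$. For part 3, let $\mathbf r'=\mathbf r(\kappa\mu,s)$. Monotonicity of $\partial R_s$ gives $\langle\mathbf r'-\kappa\mathbf r,\mathbf r-\mathbf r'\rangle\ge0$. This says $\|\mathbf r-\mathbf r'\|^2\le(1-\kappa)\langle\mathbf r,\mathbf r-\mathbf r'\rangle$, and we conclude by the Cauchy–Schwarz inequality. ∎

The exponent $3/2$ can be anticipated as follows. By Lemma 3, about $1/\epsilon$ scales matter. At one scale, an interval of rays of width $w$ needs refinement only if $\mu\Psi(\beta(\mu,s))$ drops by about $\epsilon^2/w$ across it. Each scale thus asks to refine at most about $w/\epsilon^2$ intervals, and all scales together at most $w/\epsilon^3$. There are only about $1/w$ intervals, and the two counts meet at $w=\epsilon^{3/2}$.

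## 3 The Upper Bound for SGL

In Section 3.1, we estimate the dual optimal solution from two neighbouring rays. Section 3.2 uses the estimate to select the rays, and Section 3.3 gives the resulting screening rules.

### 3.1 Estimation of the Dual Optimal Solution Between Two Rays

Fix $\mu$ and two rays $a<b$. Let $\beta_a,\beta_b$ be the solutions at $(\mu,a),(\mu,b)$, with residuals $\mathbf r_a,\mathbf r_b$. Our estimate involves one computable number,

$$\Delta=\Delta_\mu(a,b)=\mu(b-a)\big(\Psi(\beta_a)-\Psi(\beta_b)\big).$$

**Theorem 4.** *Let $\tau\in[0,1]$ and $\kappa\in(0,1]$. Put $s=(1-\tau)a+\tau b$ and $\bar{\mathbf r}=(1-\tau)\mathbf r_a+\tau\mathbf r_b$. Then:*

1. *$\|\mathbf r_a-\mathbf r_b\|^2\le\Delta\le\frac14(b/a-1)$.*
2. *$\big\|\mathbf r(\kappa\mu,s)-\frac{1+\kappa}2\bar{\mathbf r}\big\|^2\le\frac14(1-\kappa)^2\|\bar{\mathbf r}\|^2+\kappa\tau(1-\tau)\big(\Delta-\|\mathbf r_a-\mathbf r_b\|^2\big)$.*
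3. *$Q_{\kappa\mu,s}(\beta)-V(\kappa\mu,s)\le(1-\kappa)^2+\Delta/2$, where $\beta=\beta_a$ if $\tau\le\frac12$ and $\beta=\beta_b$ otherwise.*

*Proof.* Let $E_{\mu,s}(\beta,\mathbf z)=\mu R_s(\beta)-\langle\mathbf z,\mathbf X\beta\rangle$ and $D(\mathbf z)=\frac12-\frac12\|\mathbf y-\mathbf z\|^2$. Expanding the squares gives

$$Q_{\mu,s}(\beta)-D(\mathbf z)=\tfrac12\|\mathbf y-\mathbf X\beta-\mathbf z\|^2+E_{\mu,s}(\beta,\mathbf z).\tag{2}$$

Call $\mathbf z$ feasible at $(\mu,s)$ if $E_{\mu,s}(\cdot,\mathbf z)\ge0$. For feasible $\mathbf z$, Eq. (2) at the minimizer gives

$$V(\mu,s)-D(\mathbf z)\ge\tfrac12\|\mathbf r(\mu,s)-\mathbf z\|^2.\tag{3}$$

Because $R_s$ is a norm, the optimality condition says that $\mathbf r(\mu,s)$ is feasible and that $E_{\mu,s}(\beta(\mu,s),\mathbf r(\mu,s))=0$. Hence the two numbers

$$\begin{aligned}e_a&=E_{\mu,b}(\beta_a,\mathbf r_b)=\mu(b-a)\Psi(\beta_a)+\langle\mathbf r_a-\mathbf r_b,\mathbf X\beta_a\rangle,\\ e_b&=E_{\mu,a}(\beta_b,\mathbf r_a)=-\mu(b-a)\Psi(\beta_b)-\langle\mathbf r_a-\mathbf r_b,\mathbf X\beta_b\rangle\end{aligned}$$

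are nonnegative, and $e_a+e_b=\Delta-\|\mathbf r_a-\mathbf r_b\|^2$. Moreover, (1) gives

$$\Delta\le(b/a-1)\,\mu R_a(\beta_a)=(b/a-1)\langle\mathbf r_a,\mathbf y-\mathbf r_a\rangle\le\tfrac14(b/a-1).$$

This proves part 1.

Since $R_s$ is affine in $s$,

$$E_{\kappa\mu,s}(\beta,\kappa\bar{\mathbf r})=\kappa(1-\tau)E_{\mu,a}(\beta,\mathbf r_a)+\kappa\tau E_{\mu,b}(\beta,\mathbf r_b).$$

Thus $\kappa\bar{\mathbf r}$ is feasible at $(\kappa\mu,s)$. This convex function of $\beta$ equals $\kappa\tau e_a$ at $\beta_a$ and $\kappa(1-\tau)e_b$ at $\beta_b$. It is therefore at most $\kappa\tau(1-\tau)(e_a+e_b)$ at $\bar\beta=(1-\tau)\beta_a+\tau\beta_b$, whose residual is $\bar{\mathbf r}$. Let $\mathbf r=\mathbf r(\kappa\mu,s)$. Adding Lemma 3(1) at $\bar\beta$ to (3) at $\kappa\bar{\mathbf r}$, and using (2), we obtain

$$\tfrac12\|\mathbf r-\bar{\mathbf r}\|^2+\tfrac12\|\mathbf r-\kappa\bar{\mathbf r}\|^2\le\tfrac12(1-\kappa)^2\|\bar{\mathbf r}\|^2+\kappa\tau(1-\tau)(e_a+e_b).$$

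The parallelogram law turns this into part 2.

For part 3, suppose that $\tau\le\frac12$; the other case is symmetric. By (2) and (3), the suboptimality of $\beta_a$ is at most

$$\tfrac12\|(1-\kappa)\mathbf r_a+\kappa\tau(\mathbf r_a-\mathbf r_b)\|^2+\kappa\tau e_a\le(1-\kappa)^2+\tfrac14\|\mathbf r_a-\mathbf r_b\|^2+\tfrac12\big(\Delta-\|\mathbf r_a-\mathbf r_b\|^2\big),$$

which is at most $(1-\kappa)^2+\Delta/2$. ∎

### 3.2 Selection of the Rays via Bisection

Let $0<\epsilon\le1$. We select the rays in three steps.

**Step 1.** Define the levels $\mu_j=(1-\epsilon/2)^j$, $j\in\mathbb Z$.

**Step 2.** At each level, start from $[1,\sqrt n]$. Split an interval $[a,b]$ at $\sqrt{ab}$ whenever $\Delta_{\mu_j}(a,b)>\epsilon^2/2$, and recurse on both halves.

**Step 3.** Let $\mathcal A$ consist of $1$, $\sqrt n$, and the split points of all levels.

By Theorem 4(1), the recursion has bounded depth. The levels are processed independently, but they draw their split points from the same dyadic family and so share rays.

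**Theorem 5.** *The procedure has the following properties:*

1. *$|\mathcal A|\le2+4(1+\log n)\,\epsilon^{-3/2}$.*
2. *For every $(\mu,s)$, one of the solutions used in Step 2 is $\epsilon^2/2$-optimal at $(\mu,s)$. In particular, $\mathcal A$ is an $\epsilon$-cover.*
3. *For every $(\mu,s)$, two of these solutions determine a ball of radius at most $\epsilon/2$ that contains $\mathbf r(\mu,s)$.*

*Proof.* Given $(\mu,s)$, write $\mu=\kappa\mu_j$ with $1-\epsilon/2<\kappa\le1$, and take a final interval of level $j$ that contains $s$. Theorem 4(3) and Lemma 3(1) give part 2. In Theorem 4(2), the squared radius is at most $\epsilon^2/16+\epsilon^2/8$, which gives part 3.

We now count the rays. Let $\pi_j(s)=\mu_jR_s(\beta(\mu_j,s))$. Evaluating $Q_{\mu_{j+1},s}$ at $\beta(\mu_j,s)$ shows that $V(\mu_{j+1},s)\le V(\mu_j,s)-\frac\epsilon2\pi_j(s)$. Since $0\le V\le\frac12$,

$$\sum_{j\in\mathbb Z}\pi_j(s)\le\frac1\epsilon\qquad\text{for every }s.\tag{4}$$

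Let $L=\frac12\log n$. The intervals of depth $m$ have endpoints $s_i=e^{iw}$, $0\le i\le2^m$, where $w=2^{-m}L$. Fix $j$ and put $\psi_i=\mu_j\Psi(\beta(\mu_j,s_i))$. By (1), $0\le s_i\psi_i\le\pi_j(s_i)$. Summation by parts and the inequality $s_i-s_{i-1}\le ws_i$ give

$$\sum_{i=0}^{2^m-1}\Delta_{\mu_j}(s_i,s_{i+1})=(e^w-1)\sum_{i=0}^{2^m-1}s_i(\psi_i-\psi_{i+1})\le(e^w-1)\Big(\pi_j(s_0)+w\sum_{i=1}^{2^m-1}\pi_j(s_i)\Big).$$

Suppose that $w\le1$, so that $e^w-1\le2w$. By (4), the sum of the right-hand side over $j$ is at most $2w(1+L)/\epsilon$. Every $\Delta$ is nonnegative, and a split requires $\Delta>\epsilon^2/2$. Therefore

$$\#\{\text{splits at depth }m\text{, over all levels}\}\le4w(1+L)\,\epsilon^{-3}.\tag{5}$$

Let $w_*=\epsilon^{3/2}/2$. Depth $m$ contributes at most $2^m=L/w$ distinct rays, so the depths with $w>w_*$ contribute at most $2L/w_*$. By (5), the remaining depths contribute at most $8w_*(1+L)\epsilon^{-3}$. The total is $4(1+2L)\epsilon^{-3/2}$, as claimed. ∎

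This proves Theorem 2(1).

**Remark 1.** Only a finite, known range of levels can produce a split. The solutions vanish when $\mu\ge\|\mathbf X^T\mathbf y\|_\infty$. At the other end, $\Delta_\mu(1,\sqrt n)\le\mu\sqrt n\,\|\beta^{\rm LS}\|_1$ for any least squares solution $\beta^{\rm LS}$. Also, a new ray needs to be solved only at the levels that requested it.

### 3.3 The Screening Rules Between Rays

The ball in Theorem 5 lets us screen at values of $\alpha$ for which nothing has been solved.

**Corollary 6.** *Let $\lambda_1,\lambda_2>0$, and let $\mathbf o$ and $\rho$ be the center and radius of the ball in Theorem 5(3). For each group $g$ and each column $\mathbf x_i$, every solution $\beta$ satisfies*

$$\|\mathcal S_{\lambda_2}(\mathbf X_g^T\mathbf o)\|+\rho\|\mathbf X_g\|_2<\lambda_1\sqrt{n_g}\ \Rightarrow\ \beta_g=0,\qquad |\mathbf x_i^T\mathbf o|+\rho\|\mathbf x_i\|\le\lambda_2\ \Rightarrow\ [\beta]_i=0.$$

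*With $\mathbf r=\mathbf r(\mu,s)$, these rules discard every group with $\|\mathcal S_{\lambda_2}(\mathbf X_g^T\mathbf r)\|<\lambda_1\sqrt{n_g}-\epsilon\|\mathbf X_g\|_2$ and every feature with $|\mathbf x_i^T\mathbf r|\le\lambda_2-\epsilon\|\mathbf x_i\|$.*

*Proof.* Rules (R1) and (R2) of [1] state that $\|\mathcal S_{\lambda_2}(\mathbf X_g^T\mathbf r)\|<\lambda_1\sqrt{n_g}$ implies $\beta_g=0$, and that $|\mathbf x_i^T\mathbf r|\le\lambda_2$ implies $[\beta]_i=0$. Both claims follow because $\mathcal S_{\lambda_2}$ is nonexpansive and $\|\mathbf r-\mathbf o\|\le\rho\le\epsilon/2$. ∎

## 4 The Lower Bounds for SGL

Section 4.1 reduces the task to a Lasso whose weights are affine in $s$. Section 4.2 constructs features that can be active only in a narrow sector. In Section 4.3, we pack many such sectors side by side. For later use, the first two subsections allow a vector parameter $s\in(0,\infty)^d$.

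### 4.1 Reduction to a Weighted Lasso

By a *weighted Lasso* we mean a problem

$$\min_{\mathbf b}\ \tfrac12\Big\|\mathbf y-\sum_cb_c\mathbf z_c\Big\|^2+\mu\sum_c\omega_c(s)|b_c|,\qquad\omega_c(s)=\omega_{c0}+\sum_{l=1}^d\omega_{cl}s_l,$$

with all $\omega_{cl}>0$. A *block Lasso* has the penalty $\mu\big(\|\beta_{(0)}\|_1+\sum_{l=1}^ds_l\|\beta_{(l)}\|_1\big)$ for a partition of the features into $d+1$ blocks.

For $d=1$ and $s\in[1,\sqrt n]$, a block Lasso is an SGL problem. Indeed, make each feature of block 0 a group by itself, so that its weight is $\lambda_1+\lambda_2=\mu$. Group each feature of block 1 with $n-1$ zero columns. The coefficients of these columns vanish at the optimum, so its weight is $\sqrt n\lambda_1+\lambda_2=\mu s$.

**Lemma 7.** *Consider a weighted Lasso with residual $\mathbf r(\mu,s)$, and let $\eta>0$. There is a block Lasso with response $(\mathbf y,\mathbf 0)$ whose residual is within $\eta$ of $(\mathbf r(\mu,s),\mathbf 0)$ for all $\mu>0$ and $s\in(0,\infty)^d$.*

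*Proof.* Introduce copies $b_{c0},\dots,b_{cd}$ of each variable. With $s_0=1$ and a large constant $\Lambda$, consider

$$\tfrac12\Big\|\mathbf y-\sum_cb_{c0}\mathbf z_c\Big\|^2+\frac{\Lambda^2}2\sum_c\sum_{l=1}^d(b_{cl}-b_{c0})^2+\mu\sum_c\sum_{l=0}^ds_l\,\omega_{cl}|b_{cl}|.$$

This is a block Lasso in the variables $\omega_{cl}b_{cl}$. Let $Q$ and $V$ refer to the weighted Lasso. Setting the copies equal shows that the new minimum is at most $V\le\frac12$. Take a minimizer, and write its residual as $(\mathbf r',\mathbf r'')$ according to the two quadratic terms. Then $\|\mathbf r'\|\le1$ and $|b_{cl}-b_{c0}|\le1/\Lambda$.

Let $b_c$ be the copy of least absolute value, and let $\tilde{\mathbf r}=\mathbf y-\sum_cb_c\mathbf z_c$. Passing to $\mathbf b$ does not increase the penalty, and $\|\tilde{\mathbf r}-\mathbf r'\|\le\zeta:=\sum_c\|\mathbf z_c\|/\Lambda$. Hence

$$Q(\mathbf b)\le V-\tfrac12\|\mathbf r''\|^2+\zeta+\tfrac12\zeta^2 .$$

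Lemma 3(1) now gives $\|\tilde{\mathbf r}-\mathbf r\|^2+\|\mathbf r''\|^2\le2\zeta+\zeta^2$. The distance in question is thus at most $\zeta+\sqrt{2\zeta+\zeta^2}$. This bound does not depend on $(\mu,s)$, and it tends to $0$ as $\Lambda\to\infty$. ∎

### 4.2 Features Confined to Narrow Windows

We work in $\mathbb R^2\times\mathbb R^M$ with $\mathbf y=(0,1,\mathbf 0)$. Each column has a *slope* $u\in[2,3]$ and a *price*, which is an affine function of $s$ with positive coefficients. Its weight is $1+u^2$ times its price. There are two kinds of columns.

- *Plain* columns have the form $(1,u,\mathbf 0)$. Let $\ell_u(s)$ be the lowest price of a plain column of slope $u$.
- *Marked* column $i$ is $(1,u_i,\gamma\mathbf e_i)$ and has price $\ell_i^*(s)$. Here $\gamma>0$, the $\mathbf e_i$ are the $M$ standard basis vectors, and each $u_i$ is also the slope of a plain column.

The *window* of marked column $i$ is $W_i=\{s:\ell_i^*(s)<\ell_{u_i}(s)\}$. We write $[\mathbf r]_i$ for the coordinate of the residual along $\mathbf e_i$.

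**Lemma 8.** *For this weighted Lasso, the following hold:*

1. *If $s\notin W_i$, then $[\mathbf r(\mu,s)]_i=0$ for all $\mu$.*
2. *Let $s$ lie in $W_i$ and in no other window. Suppose that the discount $\vartheta_i=1-\ell_i^*(s)/\ell_{u_i}(s)$ is at most $\gamma^2/2$, and that*
$$\ell_u(s)\ge\Big(1-\frac{(u-u_i)^2}{10}\Big)\ell_{u_i}(s)\quad\text{for every slope }u.\tag{6}$$
*Then $|[\mathbf r(\mu,s)]_i|\ge\vartheta_i/(3\gamma)$ for some $\mu$.*

*Proof.* For part 1, suppose that marked column $i$ has a coefficient $t\ne0$. Move $t$ to the cheapest plain column of the same slope. The penalty does not increase, and the loss decreases by $\gamma^2t^2/2$. Hence $t=0$ at every optimum.

For part 2, we exhibit the solution. Put

$$v=u_i,\qquad\nu=\frac1{v(1+v^2)},\qquad\mu=\frac\nu{\ell_v(s)},\qquad t=\frac{\vartheta_i}{v\gamma^2}.$$

Assign $t$ to marked column $i$, assign $\nu(v^2-1)-t$ to a cheapest plain column of slope $v$, and assign $0$ to all other columns. Both coefficients are positive, because $0<t\le\frac1{2v}$ and $\nu(v^2-1)\ge\frac3{5v}$. The residual is

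$$\mathbf r=\big(\nu(1-v^2),\ 2\nu v,\ -\gamma t\,\mathbf e_i\big).$$

Its inner product with marked column $i$ is

$$\nu(1+v^2)-\gamma^2t=(1-\vartheta_i)/v=\mu(1+v^2)\ell_i^*(s).$$

Its inner product with any other column, of slope $u$, is positive. By $1+u^2\le10$ and (6), this inner product satisfies

$$\nu\big(1+u^2-(u-v)^2\big)\le\nu(1+u^2)\Big(1-\frac{(u-v)^2}{10}\Big)\le\mu(1+u^2)\ell_u(s).$$

Since $s$ lies in no other window, the last expression is at most $\mu$ times the weight of that column. Equality holds throughout for the chosen plain column. The KKT conditions are thus satisfied, and $|[\mathbf r]_i|=\vartheta_i/(v\gamma)\ge\vartheta_i/(3\gamma)$. ∎

### 4.3 The Hard Instances

Let $d=1$ and $\sigma=\frac12\log s\in[0,\frac14\log n]$. As prices, we use multiples of the tangent lines of $\sqrt s$:

$$h_c(s)=\tfrac12(e^c+e^{-c}s)=\sqrt s\,\cosh(\sigma-c).$$

Given $H,w>0$, let $\vartheta=\tanh H\tanh w$ and $\gamma=\sqrt{2\vartheta}$. A *triple* with center $c$ consists of three columns of the same slope. Two are plain, with prices $h_{c\pm H}/\cosh H$. The third is marked, with price $(1-\vartheta)h_c$. With $x=\sigma-c$, the lower of the two plain prices is

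$$\sqrt s\,\frac{\cosh(|x|-H)}{\cosh H}=h_c(s)\big(1-\tanh H\tanh|x|\big).\tag{7}$$

Therefore the window of the marked column is contained in $\{s:|\sigma-c|<w\}$.

We can now prove the remaining parts of Theorem 2.

*Proof of Theorem 2(2).* Let

$$J=\Big\lfloor\frac1{24\epsilon}\Big\rfloor,\qquad w=\frac1{5J^{3/2}},\qquad H=Jw,\qquad M=1+\Big\lfloor\frac{\log n}{8w}\Big\rfloor .$$

For $0\le i<M$, take a triple with center $c_i=2iw$ and slope

$$u_i=2+\frac{i\bmod J}{J}.$$

The centers lie in $[0,\frac14\log n]$, and the windows are pairwise disjoint.

We verify (6) at $\sigma=c_i$, where the plain columns of triple $i$ have price $\sqrt s$. Consider another triple $i'$, and let $m=|i-i'|$. By (7), its lower plain price is $\sqrt s\,\phi$, where $\phi=\cosh(2mw-H)/\cosh H$.

**Case 1.** If $m\ge J$, then $2mw-H\ge H$, so $\phi\ge1$.

**Case 2.** If $0<m<J$, let $m'=\min(m,J-m)\ge1$. Then $|2mw-H|=H-2m'w$ and $|u_i-u_{i'}|\ge m'/J$. By the convexity of $\cosh$,

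$$\phi\ge1-2m'w\tanh H\ge1-\frac{2m'}{25J^2}\ge1-\frac{(u_i-u_{i'})^2}{10}.$$

All other triples of slope $u_i$ fall under Case 1. Hence $\ell_{u_i}(s)=\sqrt s$, condition (6) holds, and the discount is $\vartheta=\gamma^2/2$.

Since $w\le H\le\frac15$ and $\tanh x\ge x-x^3/3$ for $x\ge0$, we have $\vartheta\ge0.97Hw=0.97/(25J^2)$. Lemma 8(2) thus provides, for each $i$, a pair $(\mu,s)$ with

$$|[\mathbf r(\mu,s)]_i|\ge\sqrt{\vartheta/18}\ge\frac1{22J}>1.09\,\epsilon .\tag{8}$$

Apply Lemma 7 with $\eta=\epsilon/25$ to obtain an SGL instance. A set of fewer than $M$ rays misses some window $W_i$. By Lemma 8(1), every SGL residual on these rays satisfies $|[\mathbf r]_i|\le0.04\epsilon$. By (8), some SGL residual satisfies $|[\mathbf r]_i|>1.05\epsilon$. The set is therefore not an $\epsilon$-cover. Finally, $J\ge1/(48\epsilon)$ gives

$$M\ge\tfrac58J^{3/2}\log n\ge\tfrac1{540}\epsilon^{-3/2}\log n .\qquad∎$$

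*Proof of Theorem 2(3).* Place $\lceil\frac18\epsilon^{-2}\log n\rceil$ rays evenly in $\log s$, so that every value of $\log s$ is within $2\epsilon^2$ of one of them. By Theorem 4(1), the corresponding residuals at the same $\mu$ have squared distance at most $\frac14(e^{2\epsilon^2}-1)\le\epsilon^2$.

Conversely, let $w=25\epsilon^2$, and suppose that $|\mathcal A|<\frac{\log n}{8w}$. Then $\mathcal A$ misses $\{s:|\sigma-c|<w\}$ for some $c\in[0,\frac14\log n]$. Take a single triple with center $c$ and $H=2$, so that $\vartheta\ge24\epsilon^2$. Condition (6) is trivial, and Lemma 8 gives a coordinate of size at least $\sqrt{\vartheta/18}>1.09\epsilon$. We conclude as above. ∎

**Remark 2.** Interpolation does not avoid the lower bounds, because the inequality $|[\mathbf r]_i|\le0.04\epsilon$ passes to convex combinations. The exponent can also be stated in terms of the objective. By Theorem 5(2) and Lemma 3(1), the worst-case number of rays needed to contain a $\delta$-optimal solution for every parameter pair is $\Theta(\delta^{-3/4}\log n)$.

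**Remark 3.** A fixed grid of optimal order is obtained by spacing $\log\frac{1+\alpha\sqrt n}{1+\alpha}$ evenly. Spacing the angle $\arctan\alpha$ evenly requires at least order $\sqrt n\,\epsilon^{-2}$ rays. Indeed, the last proof shows that every gap in $\log s$ must be $O(\epsilon^2)$, which forces the first positive angle to be $O(\epsilon^2/\sqrt n)$.

## 5 Extension to Multiple Regularizers

Let $k=d+1\ge2$. Let $\Phi_0,\dots,\Phi_d$ be finite nonnegative convex functions that vanish at $0$ and have a coercive sum, and let $\mathcal K\ni0$ be closed and convex. We consider

$$\min_{\beta\in\mathcal K}\ \tfrac12\|\mathbf y-\mathbf X\beta\|^2+\mu\Big(\Phi_0(\beta)+\sum_{l=1}^ds_l\Phi_l(\beta)\Big).\tag{9}$$

This includes the elastic net, the fused Lasso, the tree Lasso with one weight per layer, and their nonnegative versions. We call $\mathcal A\subset(0,\infty)^d$ an $\epsilon$-cover if the condition in Definition 1 holds for all $\mu>0$ and $s\in[1,2]^d$. Any compact range of positive ratios reduces to finitely many such cubes by rescaling the $\Phi_l$.

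**Theorem 9.** *As $\epsilon\to0$, with constants depending only on $k$:*

1. *Every problem of the form (9) has an $\epsilon$-cover with $O(\epsilon^{-(k-1/2)})$ rays.*
2. *For each $\epsilon$, some block Lasso with $k$ blocks requires $\Omega(\epsilon^{-(k-1/2)})$ rays.*

### 5.1 The Upper Bound via Random Rays

For $d\ge2$, the region served by one solution may be thin and oblique, so we replace bisection by sampling. We need the following form of Mahler's inequality.

**Proposition 10** (see [13]). *There is $c_d>0$ such that $\operatorname{vol}\mathcal C\cdot\operatorname{vol}\mathcal C^\circ\ge c_d$ for every compact convex set $\mathcal C\subset\mathbb R^d$ with $0$ in its interior.*

*Proof of Theorem 9(1).* Use the levels $\mu_j$ of Section 3.2. By Lemma 3(3), it suffices to approximate the residuals on these levels within $\epsilon/2$. Let $\delta=\epsilon^2/72$ and $\mathcal U=[\frac12,\frac52]^d$.

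The function $F_j=-V(\mu_j,\cdot)$ is convex and continuous on $\mathcal U$. Its oscillation there is at most

$$K_j=V(\tfrac52\mu_j,\mathbf 1)-V(\tfrac12\mu_j,\mathbf 1)\le\tfrac12 .$$

Each $\mu>0$ lies in $O(1/\epsilon)$ of the intervals $[\frac12\mu_j,\frac52\mu_j]$. Lemma 3(2) therefore gives $\sum_jK_j=O(1/\epsilon)$.

Fix $j$, and abbreviate $F=F_j$ and $\mathbf r_s=\mathbf r(\mu_j,s)$. For $s\in[1,2]^d$, let $\mathbf g_s=-\mu_j\big(\Phi_l(\beta(\mu_j,s))\big)_{l=1}^d$. The suboptimality of $\beta(\mu_j,s)$ at $(\mu_j,p)$ is

$$G_s(p)=F(p)-F(s)-\langle\mathbf g_s,p-s\rangle .$$

By Lemma 3(1), $G_s(p)\ge\frac12\|\mathbf r_p-\mathbf r_s\|^2$. Define

$$\mathcal C_s=\{p\in\mathcal U:G_s(p)\le\delta\},\qquad\mathcal D_s=\{\mathbf q:F(p)\ge F(s)+\langle\mathbf q,p-s\rangle-\delta\ \ \forall p\in\mathcal U\}.$$

These sets have four properties.

(a) If $p\in\mathcal C_s$, then $\|\mathbf r_p-\mathbf r_s\|\le\sqrt{2\delta}=\epsilon/6$.

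(b) If $\mathcal D_s$ meets $\mathcal D_{s'}$, then $\|\mathbf r_s-\mathbf r_{s'}\|\le\sqrt{8\delta}=\epsilon/3$. To see this, add the two defining inequalities at $p=(s+s')/2$. We get $G_p(s)+G_p(s')=F(s)+F(s')-2F(p)\le2\delta$, and hence $\|\mathbf r_s-\mathbf r_p\|^2+\|\mathbf r_{s'}-\mathbf r_p\|^2\le4\delta$.

(c) $\operatorname{vol}\mathcal C_s\cdot\operatorname{vol}\mathcal D_s\ge c_d\delta^d$. Indeed, let $\mathbf q\in(\mathcal C_s-s)^\circ$ and $p\in\mathcal U$. If $G_s(p)\le\delta$, then $\delta\langle\mathbf q,p-s\rangle\le\delta$. Otherwise $s+\frac\delta{G_s(p)}(p-s)\in\mathcal C_s$ by convexity, so $\delta\langle\mathbf q,p-s\rangle\le G_s(p)$. Thus $\mathbf g_s+\delta(\mathcal C_s-s)^\circ\subseteq\mathcal D_s$, and Proposition 10 applies.

(d) Every $\mathbf q\in\mathcal D_s$ satisfies $\|\mathbf q\|_\infty\le2(K_j+\delta)$, as we see by taking $p=s\pm\frac12\mathbf e_l$.

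If $K_j\le\delta$, then every $\mathcal D_s$ contains $0$. By (b), the single ray $\mathbf 1$ serves all such levels.

For each other level, choose a maximal set $\mathcal N_j\subset[1,2]^d$ whose sets $\mathcal D_s$ are pairwise disjoint. It is finite by (c) and (d). Moreover, (d) gives

$$\sum_{s\in\mathcal N_j}\operatorname{vol}\mathcal D_s\le(8K_j)^d\le8^dK_j .$$

By maximality, (a) and (b), it is enough for $\mathcal A$ to meet $\mathcal C_s$ for every such $j$ and every $s\in\mathcal N_j$.

Draw $T$ rays independently and uniformly from $\mathcal U$, and use the same sample for all levels. By (c), the probability that the sample misses $\mathcal C_s$ is at most

$$\exp\big(-T2^{-d}\operatorname{vol}\mathcal C_s\big)\le\frac{2^d}{T\operatorname{vol}\mathcal C_s}\le\frac{2^d\operatorname{vol}\mathcal D_s}{Tc_d\delta^d}.$$

Summing over $s$ and $j$, the expected number of missed sets is $O(\epsilon^{-2d-1}/T)$. Fix a sample that misses no more than the expected number, and add the ray $s$ for each missed $\mathcal C_s$. With $T=\lceil\epsilon^{-d-1/2}\rceil$, the total number of rays is $O(\epsilon^{-d-1/2})$. ∎

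### 5.2 The Matching Lower Bound

*Proof of Theorem 9(2).* Let $J=\lfloor1/(48d\epsilon)\rfloor\ge1$ and $\sigma_l=\frac12\log s_l$. Define $w,H,\vartheta,\gamma$ and the triples from $J$ as in the proof of Theorem 2(2). We use them in the variable $s_1$, with the centers $c_i$ that lie in $[0,\frac12\log2]$. For $\mathbf a=(a_2,\dots,a_d)$, let $\chi_{\mathbf a}(s)=\sum_{l=2}^dh_{a_l}(s_l)$. We copy the columns as follows.

- Each plain column is replaced by one copy for every $\mathbf a\in(J^{-1}\mathbb Z\cap[-1,2])^{d-1}$.
- Each marked column is replaced by one copy, with its own basis vector, for every $\mathbf a\in(2J^{-1}\mathbb Z\cap[0,\frac12\log2])^{d-1}$.

In both cases, $\chi_{\mathbf a}$ is added to the price. There are $\Omega(J^{3/2}J^{d-1})$ marked columns. We claim that the window of marked column $(i,\mathbf a)$ lies in the box

$$|\sigma_1-c_i|<w,\qquad|\sigma_l-a_l|<1/J\quad(2\le l\le d).$$

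If $|\sigma_1-c_i|\ge w$, then by (7) a plain copy with the same $i$ and $\mathbf a$ is no more expensive than the marked column.

Suppose instead that $|\sigma_1-c_i|<w$ and that $|\sigma_l-a_l|\ge1/J$ for some $l\ge2$. The marked column undercuts the cheaper of these plain copies by at most $\vartheta h_{c_i}(s_1)\le2\vartheta\le0.08/J^2$. Moving $a_l$ by $1/J$ toward $\sigma_l$ gives another plain copy and saves $h_{a_l}(s_l)-h_{a_l\pm1/J}(s_l)$. This saving is affine in $s_l$ and grows as $\sigma_l$ moves away from $a_l$. It is therefore at least its value at $\sigma_l=a_l\pm1/J$, which is

$$e^{a_l\pm1/J}\big(\cosh(1/J)-1\big)\ge\frac1{2eJ^2}>\frac{0.08}{J^2}.$$

This proves the claim, and the windows are pairwise disjoint.

At the center of the box, the smallest value of $\chi_{\mathbf a'}$ is $\sum_{l\ge2}\sqrt{s_l}$, attained at $\mathbf a'=\mathbf a$. Every $\ell_u$ has thus been increased by the same nonnegative amount, which preserves (6). The discount becomes $\vartheta\sqrt{s_1}/\sum_{l=1}^d\sqrt{s_l}\in[\vartheta/(2d),\vartheta]$. Lemma 8 gives a coordinate of size at least $1/(44dJ)>1.09\epsilon$. After applying Lemma 7 with $\eta=\epsilon/25$, we see as before that an $\epsilon$-cover must meet every window. ∎

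## 6 Conclusion

We have determined the worst-case number of values of $\alpha$ needed to explore SGL by regularization paths. It is $\Theta(\epsilon^{-3/2}\log n)$ when the values are adapted to the data, and $\Theta(\epsilon^{-2}\log n)$ when they are fixed in advance. The adaptive bound is attained by a bisection whose stopping test also certifies safe screening between the rays. For $k$ regularizers, the exponent is $k-\frac12$.

These are worst-case results. The hard instances have strongly correlated columns and grow as $\epsilon\to0$, and we have not run experiments. Two natural next questions are the number of rays required by random designs, and the number of subproblems required when two or more parameters are followed exactly.
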